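# A Short Proof for Dynamic High-Dimensional Facility Location with Low Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharya, Costa, Lattanzi, Łącki and Parotsidis (2026) showed how to maintain a $\gamma$-approximation for non-uniform facility location in $\mathbb{R}^d$, against an adaptive adversary, with $O(\log m)$ amortized recourse and $\mathrm{poly}(d)\cdot(m+n)^{O(1/\gamma)}$ amortized update time. We give a short, self-contained proof of this theorem. The clients of a facility split its opening cost equally, and a group of clients moves only if each member cuts its payment by a factor of four. The sum of the logarithms of the payments bounds the recourse, and static hash tables on the facilities locate the moves. The only outside tools are the inequalities of Markov and Hoeffding.

## 1. Introduction

In dynamic facility location, clients arrive and depart while an algorithm tries to keep its solution cheap, stable and quick to update. For general metrics, the first two goals can be met with update time near-linear in the number of facilities (Bhattacharya et al., 2022). Bhattacharya et al. (2026) recently obtained sublinear update time in Euclidean spaces of arbitrary dimension. Theirs is the only proof of that result we know of. This paper gives a simpler one, based on a different algorithm.

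**Problem Definition.** We are given a fixed set $F$ of $m\ge2$ facilities in $\mathbb{R}^d$, with opening costs $f_i$. The set $D$ of clients is initially empty, each *update* inserts or deletes one client, and $n=|D|$. Following Bhattacharya et al. (2026), we assume that all opening costs and all facility–client distances lie in $[1/\Delta,\Delta]$, for a known $\Delta=\mathrm{poly}(m)$ with $\Delta\geq 2$.

The algorithm explicitly maintains an assignment $\sigma:D\to F$, and the facilities in $\sigma(D)$ are *open*. The cost of this solution is
$$\sum_{i\in\sigma(D)}f_i+\sum_{j\in D}\mathrm{dist}(\sigma(j),j).$$
The *recourse* counts every reassignment of a client and every opening or closing of a facility. We work in the real RAM model, where elementary functions and uniform or Gaussian samples take unit time.

**Our Result.** We prove Theorem 1.1 of Bhattacharya et al. (2026) in the following slightly stronger form.

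**Theorem 1.1.** *Let $\gamma$ be a sufficiently large constant and let $0<\delta\le1/2$. Dynamic facility location in $\mathbb{R}^d$ admits a randomized algorithm with $O(\log m)$ amortized recourse and $\mathrm{poly}(d)\cdot m^{O(1/\gamma)}\cdot\log(1/\delta)$ amortized update time. These bounds hold for every outcome of its random choices. With probability at least $1-\delta$, its solution is $\gamma$-approximate after every update of every update sequence.*

**Remarks.** Any inverse-polynomial $\delta$ gives the original statement (see also the remark in Section 2.4). All random choices are made in a preprocessing step that takes $m\cdot\mathrm{poly}(d,\log m)\cdot\log(1/\delta)$ time. One good event covers all update sequences, so the adversary may be adaptive and may even see the random choices. We have not optimized the constants.

**Some Relevant Prior Work.** Bhattacharya et al. (2022; 2026) dynamize the greedy algorithm for facility location. Our starting point is instead the game in which clients share opening costs equally. Hansen & Telelis (2008) proved that this game has $e$-approximate strong equilibria, and that in a metric such equilibria cost at most a constant times the optimum. Our Lemma 2.9 is a dynamic counterpart of the first fact, and Theorem 2.4 is a version of the second for a restricted set of moves. The idea of replacing a token argument by an entropy-like potential was used by Gupta & Levin (2020) for dynamic covering problems.

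Our data structure builds on an idea of Panigrahy (2006): store each point under one code per table, and let the query guess this code, which has entropy $O(1/c)$ per symbol for approximation factor $c$. Our hash bit is the parity of the hash of Datar et al. (2004), and Raginsky & Lazebnik (2009) use similar sinusoidal bits. Handling adaptive queries by a union bound over a net is standard; see, for example, Cherapanamjeri & Nelson (2020) and Bateni et al. (2024). Static structures on the facilities were used in doubling metrics by Goranci et al. (2018), and geometric hashing was used for uniform opening costs by Czumaj et al. (2022).

### 1.1. Our Technical Contributions

The algorithm of Bhattacharya et al. (2026) keeps two types of clusters in a hierarchy of levels, subject to five invariants. It is analyzed by dual fitting and by a token scheme with three kinds of movement. It is implemented through two dynamic oracles, which rest in turn on an adaptive nearest-neighbor structure (Bateni et al., 2024) and a ball-counting structure (Bhattacharya et al., 2024). Three observations let us do without all of these.

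First, equal cost sharing makes cluster levels unnecessary. When a facility loses clients, the remaining ones simply pay more, and the sum of the logarithms of their payments grows by at most one per departure.

Second, a client who overpays can follow a nearby *client* who pays little, so we never search among the open facilities. Only two kinds of move are needed, and both can be detected by counting clients in fixed regions of space. Two applications of one covering property of these regions give the approximation ratio.

Third, these regions depend only on $F$. The geometric data structure is therefore static, and we build it from scratch.

## 2. Our Dynamic Algorithm

Let $n_i=|\sigma^{-1}(i)|$ be the *load* of facility $i$. The *price* of a client $j$ with $\sigma(j)=i$ is
$$p_j:=\mathrm{dist}(i,j)+f_i/n_i .$$
The prices lie in $[1/\Delta,2\Delta]$ and sum to the cost of the solution. To avoid recomputing them whenever a load changes, the algorithm stores for each client a *quote* $q_j$ with
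$$p_j/2\le q_j\le 2p_j. \tag{1}$$

Fix a constant $c\ge2$. A *scale* is a power of two in $[1/\Delta,\,800c\Delta]$, so there are $O(\log m)$ scales. For every scale $r$ and point $x\in\mathbb{R}^d$, the preprocessing implicitly fixes a *shortlist* $N_r(x)\subseteq F$, all of whose members are within distance $2r$ of $x$. The *bucket* of facility $i$ at scale $r$ is
$$B(i,r):=\{j\in D: i\in N_r(j)\}.$$
Membership in a bucket does not depend on $\sigma$. A client $j$ of $B(i,r)$ is *cheap* in this bucket if $q_j\le r$, and *expensive* in it if $q_j>48r$.

### 2.1. Invariants and Intuition

Many expensive clients in one bucket could open its facility together. Even one expensive client could gain by joining the facility of a cheap client in the same bucket. The invariants rule out these two situations.

**Invariant 2.1.** Every bucket $B(i,r)$ has fewer than $f_i/r$ expensive clients.

**Invariant 2.2.** No bucket has both a cheap client and an expensive client.

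For these conditions to be useful, nearby clients must meet in some bucket.

**Definition 2.3.** The shortlists are *covering* if the following holds for every scale $r$, every $i\in F$, and every nonempty finite multiset $S$ of points within distance $r/c$ of $i$. Some facility $i'$ with $f_{i'}\le f_i$ belongs to $N_r(x)$ for more than half of the points $x\in S$.

In particular, taking $|S|=2$, any two clients within distance $r/c$ of the same facility share a bucket at scale $r$. The next theorem is proved in Section A.

**Theorem 2.4.** *If the shortlists are covering and both invariants hold, then the solution is $40000c$-approximate.*

### 2.2. A Static Data Structure in High Dimensional Euclidean Spaces

Euclidean geometry enters only through the following lemma, which is proved in Section C.

**Lemma 2.5.** There is a randomized preprocessing of $F$, taking $m\cdot\mathrm{poly}(d,\log m)\cdot\log(1/\delta)$ time, that defines shortlists which are covering with probability at least $1-\delta$. Afterwards, all shortlists of a given point can be computed deterministically in time
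$$\Lambda=\mathrm{poly}(d)\cdot m^{O(1/c)}\cdot\log(1/\delta).$$
In particular, each client lies in at most $\Lambda$ buckets.

### 2.3. Handling an Update

**Basic Data Structures.** Each facility $i$ stores its list of clients, its load, and a *recorded load* $\tilde n_i$, initially zero. The quote of a client $j$ assigned to $i$ is
$$q_j:=\mathrm{dist}(i,j)+f_i/\tilde n_i.$$
Each bucket stores its cheap clients and its expensive clients in two doubly linked lists, together with their lengths. We can thus test in constant time whether a bucket is *dirty*, meaning that it violates an invariant. The dirty buckets are kept in one more doubly linked list. Each client stores its shortlists and pointers to its list entries.

**The subroutine** REFRESH(). We call this after each change to $\sigma$. For each facility $i$ whose load has just changed, we check whether $\tilde n_i/2\le n_i\le2\tilde n_i$. If not, we *reset* $i$ by setting $\tilde n_i\leftarrow n_i$. We then *refile* the clients that were just inserted or moved, and all clients of the facilities that were just reset. To refile a client is to recompute its quote, and to update the lists and the dirty status of each of its buckets.

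**Observation 2.6.** After REFRESH(), every open facility has $n_i/\tilde n_i\in[1/2,2]$. Hence (1) holds.

**Handling the insertion of a client $j$.** Compute the shortlists of $j$ and assign $j$ to an arbitrary facility. Call REFRESH() and then REPAIR().

**Handling the deletion of a client $j$.** Remove $j$ from its facility and from its buckets, updating their dirty status. Call REFRESH() and then REPAIR().

---

**Algorithm 1:** REPAIR()

While some bucket $B(i,r)$ is dirty:

1. Let $X$ be the set of its expensive clients.
2. If $|X|\ge f_i/r$, let $i^\star:=i$. Otherwise, take a cheap client $j_0$ of the bucket and let $i^\star:=\sigma(j_0)$.
3. Assign every client of $X$ to $i^\star$, and call REFRESH().

---

We call one iteration a *move* of the set $X$. This set is nonempty because the bucket is dirty. Some of its clients may already be assigned to $i^\star$, which does not affect the arguments below.

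**Observation 2.7.** A move of $X$ divides the price of every $j\in X$ by at least $4$.

*Proof.* Before the move, $p_j\ge q_j/2>24r$. We show that the new price is at most $6r$.

If $|X|\ge f_i/r$, then the new load of $i$ is at least $|X|$, so the new price is at most $2r+f_i/|X|\le3r$.

Otherwise, $j$ and $j_0$ are both within $2r$ of $i$, so $\mathrm{dist}(i^\star,j)\le4r+\mathrm{dist}(i^\star,j_0)$. The load of $i^\star$ does not decrease. Hence the new price of $j$ is at most $4r$ plus the old price of $j_0$, and the latter is at most $2q_{j_0}\le2r$. $\square$

### 2.4. Analysis: Proof of Theorem 1.1

Consider the first $t$ updates. Their *movement-cost* $M$ is the sum of $|X|$ over all moves. A facility opens or closes only when a client joins or leaves it, which gives the following.

**Observation 2.8.** The total recourse is $O(t+M)$.

**Lemma 2.9.** Every call to REPAIR() terminates, and $M=O(t\log m)$.

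**Lemma 2.10.** The total update time is $O(\Lambda\cdot(t+M))$.

These three statements hold whether or not the shortlists are covering. Set $c:=\gamma/40000$. Together with Lemma 2.5, they give the recourse and time bounds of Theorem 1.1. Both invariants hold whenever REPAIR() returns. So if the shortlists are covering, Theorem 2.4 gives the approximation ratio at all times. This event depends only on the preprocessing and has probability at least $1-\delta$. Theorem 1.1 follows.

**Remark on bounds.** One can also obtain error probability $(m+n)^{-\kappa}$ per update, for any constant $\kappa\geq 1$, with no advance bound on $n$. Take $\delta=(3m^\gamma)^{-\kappa}$. When $n$ exceeds $2m^\gamma$, switch to the full shortlists $\{i\in F:\mathrm{dist}(i,x)\le2r\}$, and switch back when $n$ falls below $m^\gamma$. Full shortlists are always covering (take $i'=i$), and in this range they cost $\mathrm{poly}(d)\cdot n^{O(1/\gamma)}$ time per client. A switch rebuilds the buckets and calls REPAIR(). The rebuilding changes no price, and its time is charged to the preceding $\Omega(m^\gamma)$ updates.

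Lemma 2.10 is proved in Section B. We now prove Lemma 2.9, using the potential
$$\Phi:=\sum_{j\in D}\ln(\Delta\cdot p_j).$$
Each term lies in $[0,\ln(2\Delta^2)]$, and initially $\Phi=0$.

**Claim 2.11.** If a facility loses $s$ clients, then the terms of its remaining clients increase by at most $s$ in total.

*Proof.* Suppose that $k\ge1$ clients remain. Each of their prices grows by a factor of at most $(k+s)/k$, and $k\ln(1+s/k)\le s$. $\square$

**Accounting for updates:** An insertion adds one term and raises no other price. A deletion removes a nonnegative term and, by Claim 2.11, adds at most $1$ to the others. So an update increases $\Phi$ by at most $\ln(2\Delta^2)$.

**Accounting for moves:** By Observation 2.7, a move of $X$ decreases the terms of $X$ by at least $|X|\ln4$ in total. The other clients of $i^\star$ pay no more than before. The facilities other than $i^\star$ lose at most $|X|$ clients altogether, so by Claim 2.11 the remaining terms increase by at most $|X|$. Hence $\Phi$ drops by at least $(\ln4-1)|X|\ge|X|/3$.

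Since $\Phi\ge0$ throughout, we get $M\le3t\ln(2\Delta^2)=O(t\log m)$. Every move has $|X|\ge1$, so there are only finitely many moves. This proves Lemma 2.9. $\square$

## 3. Discussion and Open Problems

Outside Lemma 2.5, the only property of distances that we use is the triangle inequality. With full shortlists and $c=2$, the algorithm is deterministic and works in any metric. It then has a constant approximation ratio, $O(\log m)$ amortized recourse and $O(m\log^2m)$ amortized update time, which also recovers the guarantee of Bhattacharya et al. (2022).

Bhattacharya et al. (2026) remark that their approach extends beyond the Euclidean theorem, to metrics with an efficient dynamic nearest-neighbor oracle. Ours extends to metrics with efficient covering shortlists, and we do not know whether such an oracle always yields them. We also leave open whether the amortized recourse can be made constant at the same update time.

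## A. Analysis of Approximation Ratio: Proof of Theorem 2.4

Fix a facility $i$ of an optimal solution, and let $A\ne\emptyset$ be the set of clients it serves in that solution. Their average cost is
$$a:=\frac{f_i+\sum_{j\in A}\mathrm{dist}(i,j)}{|A|}\in[1/\Delta,\,2\Delta].$$
It suffices to show that $\sum_{j\in A}p_j\le40000c\cdot a|A|$, since we can then sum over $i$.

**One client near $i$ has a small quote.** Let $S:=\{j\in A:\mathrm{dist}(i,j)\le2a\}$. By Markov's inequality, $|S|\ge|A|/2$. Let $r$ be the scale in $[2ca,4ca)$, and note that $r\ge4a$. By Definition 2.3, there is a facility $i'$ with $f_{i'}\le f_i$ such that
$$|S\cap B(i',r)|>\frac{|A|}{4}\ge\frac{f_i}{4a}\ge\frac{f_{i'}}{r}.$$
By Invariant 2.1, these clients are not all expensive. So some $j_0\in S$ has $q_{j_0}\le48r\le192ca$.

**Every client of $A$ has a small price.** Fix $j\in A$ and let $\rho_j:=192a+\mathrm{dist}(i,j)\le385\Delta$. Let $r'$ be the scale in $[c\rho_j,2c\rho_j)$. Both $j$ and $j_0$ are within distance $\rho_j\le r'/c$ of $i$, so they share a bucket at scale $r'$. The client $j_0$ is cheap there, because $q_{j_0}\le192ca\le r'$. By Invariant 2.2, $j$ is not expensive there, and so
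$$p_j\le2q_j\le96r'\le192c\rho_j .$$
Finally, $\sum_{j\in A}\rho_j\le193\,a|A|$ and $192\cdot193<40000$. $\square$

## B. Bounding the Amortized Update Time: Proof of Lemma 2.10

Inserting, deleting or refiling a client takes $O(\Lambda)$ time. Apart from refiling, a move of $X$ takes $O(|X|)$ time. So all work except the refiling caused by resets takes $O(\Lambda\cdot(t+M))$ time.

A reset of facility $i$ refiles $n_i$ clients. It happens only if $n_i>2\tilde n_i$ or $n_i<\tilde n_i/2$, and in both cases $n_i\le2|n_i-\tilde n_i|$. Moreover, clients have joined or left $i$ at least $|n_i-\tilde n_i|$ times since $\tilde n_i$ was last set. Over all facilities there are at most $t+2M$ such events. Hence resets cause at most $2(t+2M)$ refilings. $\square$

## C. Missing Proofs from Section 2.2

We treat each scale separately and allow it failure probability $\delta'$, equal to $\delta$ divided by the number of scales. After rescaling the space, we may assume that $r=1$.

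### C.1. Basic Building Block: A Predictable Hash Bit

Draw $g\sim N(0,I_d)$ and, independently, a uniform $u\in[0,2\pi)$. For $x,y\in\mathbb{R}^d$ and $b\in\{-1,1\}$, define
$$s(x):=\sin(\langle g,x\rangle+u),\qquad h(x):=\operatorname{sign}s(x),\qquad P_y(b):=\frac1{1+e^{-c\,b\,s(y)}},$$
where $\operatorname{sign}0:=1$. Note that $P_y(1)+P_y(-1)=1$. We view $P_y$ as the guess made at $y$ for the bit of a nearby point.

**Claim C.1.** For fixed $x,y\in\mathbb{R}^d$, the following hold.

1. If $\mathrm{dist}(x,y)\ge1$, then $\Pr[h(x)=h(y)]\le7/8$.
2. If $\mathrm{dist}(x,y)\le2/c$, then $\mathbb{E}[-\ln P_y(h(x))]\le15/c$.

*Proof.* Let $Z:=\langle g,x-y\rangle$, a centered Gaussian with variance $\mathrm{dist}(x,y)^2$. Conditioned on $g$, the angle $\langle g,x\rangle+u$ is uniform modulo $2\pi$.

For the first part, let $\theta\in[0,\pi]$ be the distance from $Z$ to $2\pi\mathbb{Z}$. Given $g$, the two signs differ with probability $\theta/\pi\ge(1-\cos\theta)/\pi=(1-\cos Z)/\pi$. Since $\mathbb{E}\cos Z=e^{-\mathrm{dist}(x,y)^2/2}$, they differ with probability at least $(1-e^{-1/2})/\pi>1/8$.

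For the second part, we have $h(x)s(y)\ge|s(x)|-|Z|$, because the sine is $1$-Lipschitz. Using $\ln(1+w)\le w$, we get
$$-\ln P_y(h(x))\le e^{-c\,h(x)s(y)}\le e^{-c|s(x)|}\cdot e^{c|Z|}.$$
Since $\sin v\ge2v/\pi$ on $[0,\pi/2]$,
$$\mathbb{E}\big[e^{-c|s(x)|}\,\big|\,g\big]=\frac2\pi\int_0^{\pi/2}e^{-c\sin v}\,dv\le\frac1c .$$
Finally, $cZ$ has variance at most $4$, so $\mathbb{E}\,e^{c|Z|}\le2\,\mathbb{E}\,e^{cZ}\le2e^2<15$. $\square$

### C.2. Constructing the Shortlists: Proof of Lemma 2.5

**One Table.** Let $K:=\lceil8\ln(8m)\rceil$ and $W:=e^{120K/c}=m^{O(1/c)}$. Take $K$ independent copies $(h^1,P^1),\dots,(h^K,P^K)$ of the construction above. The *code* of a facility $i$ is $H(i):=(h^1(i),\dots,h^K(i))$. Store all codes in a binary trie, and label each leaf with a facility of minimum opening cost among those with that code. Let $\lambda(i)$ be the label of the leaf $H(i)$, so that $f_{\lambda(i)}\le f_i$.

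For a point $y$, give the trie node $(b_1,\dots,b_k)$ the *weight* $\prod_{l\le k}P^l_y(b_l)$. A *search from $y$* descends from the root, enters only nodes of weight at least $1/W$, and reports the labels of the leaves it reaches. Weights do not increase along a path, so the search reaches every leaf of weight at least $1/W$. The weights at each depth sum to at most $1$, so it enters at most $W$ nodes per depth. It therefore takes $O(K(d+W))$ time and reports at most $W$ facilities.

Call the table *good for $(i,y)$* if $\mathrm{dist}(i,\lambda(i))\le1$ and the search from $y$ reports $\lambda(i)$.

**Claim C.2.** Fix $i\in F$ and a point $y$ with $\mathrm{dist}(i,y)\le2/c$. The table is good for $(i,y)$ with probability at least $3/4$.

*Proof.* By the first part of Claim C.1, the probability that some facility at distance more than $1$ from $i$ has code $H(i)$ is at most $m(7/8)^K\le me^{-K/8}\le1/8$. By the second part, the negative logarithm of the weight of the leaf $H(i)$ has mean at most $15K/c$. This variable is nonnegative, so by Markov's inequality it exceeds $\ln W=120K/c$ with probability at most $1/8$. If neither event occurs, the table is good. $\square$

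**The Shortlists.** Build
$$T:=\left\lceil8\ln\!\big(m(4\sqrt d+1)^d/\delta'\big)\right\rceil$$
independent tables, in $O(mTKd)$ time. Let $G$ be the grid $\frac1{c\sqrt d}\mathbb{Z}^d$. Given a point $x$, round its coordinates down to obtain $\hat x\in G$, so that $\mathrm{dist}(x,\hat x)\le1/c$. Search every table from $\hat x$, and let $N_1(x)$ consist of the reported facilities that are within distance $2$ of $x$. This takes $O(TKWd)$ time. Summing over the scales gives the time bounds of the lemma.

**The Covering Property.** There are at most $m(4\sqrt d+1)^d$ pairs $(i,y)\in F\times G$ with $\mathrm{dist}(i,y)\le2/c$. Hoeffding's inequality states that a sum of $T$ independent indicators falls at least $\varepsilon T$ below its mean with probability at most $e^{-2\varepsilon^2T}$. By Claim C.2, for each such pair, the probability that at most half of the tables are good is thus at most $e^{-T/8}$. By a union bound, with probability at least $1-\delta'$ every such pair has more than $T/2$ good tables. Assume that this event occurs.

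Let $i\in F$, and let $S$ be a nonempty finite multiset of points within distance $1/c$ of $i$. Write $\lambda_\tau(i)$ for the label $\lambda(i)$ in table $\tau$. Each $x\in S$ satisfies $\mathrm{dist}(i,\hat x)\le2/c$, so more than half of the tables are good for $(i,\hat x)$. By averaging, a single table $\tau$ is good for $(i,\hat x)$ for more than half of the points $x\in S$. For each of these points, the search reports $\lambda_\tau(i)$, and $\mathrm{dist}(x,\lambda_\tau(i))\le1/c+1\le2$. Hence $\lambda_\tau(i)\in N_1(x)$. Since $f_{\lambda_\tau(i)}\le f_i$, the facility $i':=\lambda_\tau(i)$ satisfies Definition 2.3. A union bound over the scales completes the proof. $\square$
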